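# Conditions Beyond Signed Minors for Tightness of LP Relaxations: Odd Cliques and a Logarithmic Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forbidden signed minors describe when a Sherali-Adams relaxation is tight for every binary pairwise model with a given pattern of attractive and repulsive edges. That theory allows edge potentials of arbitrarily different sizes. We ask what governs tightness for fully connected models whose edge potentials have comparable magnitudes, with no restriction on singleton potentials. We show that odd cliques, as subgraphs, are then the only obstruction up to a logarithmic factor. If an odd clique of any fixed size is forbidden, the relaxation of order $O(\log n)$ is exactly tight, although the model may contain an odd clique minor of linear size. We prove a matching $\Omega(\log n)$ lower bound, and show that no fixed level of the Lasserre hierarchy suffices either.

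## 1 INTRODUCTION

Finding a most likely configuration of a binary pairwise graphical model, known as *MAP inference*, is NP-hard. A standard response is to solve a linear program (LP) over the polytope $\mathbb L_r$ of Sherali and Adams (1990), which asks only for consistent distributions on clusters of at most $r$ variables. The relaxation is *tight* if its value equals the MAP score. Since the LP has size $n^{O(r)}$, we would like to know the lowest tight level.

### 1.1 Signed Minors and the Role of Magnitudes

Treewidth at most $r-1$ guarantees tightness of $\mathbb L_r$ (Wainwright and Jordan, 2004). Sharper conditions use the signs of the edges, with repulsive edges called *odd*. Weller (2016) showed that tightness for all potentials with given signs is closed under signed minors, and that the obstructions for $\mathbb L_2$ and $\mathbb L_3$ are odd-$K_3$ and odd-$K_4$. Rowland et al. (2017) showed that, up to resigning, odd-$K_5$ is the only signing of $K_5$ for which $\mathbb L_4$ can fail.

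A larger complete graph can have an odd clique minor of linear size without containing even an odd-$K_4$ subgraph. To exploit such a minor, one makes contracted edges very strong and deleted edges very weak. This is not possible in a model whose edge potentials all have about the same size.

### 1.2 Odd Cliques as Subgraphs

This suggests the following question.

> In a fully connected model with edge potentials of comparable magnitude, is an actual odd clique the only obstruction to tightness?

Comparable magnitudes do not make inference easy by themselves: the case of potentials $\pm1$ is NP-hard (Giotis and Guruswami, 2006). Forbidding a small odd clique also leaves a rich class. For example, split the variables into two halves, make each half attractive, and choose all signs between the halves arbitrarily. None of these models contains an odd-$K_5$.

### 1.3 Main Contributions

The answer is yes up to a factor $\log n$, and this factor is necessary.

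In §3, we show that if magnitudes differ by a factor of at most $B$ and the largest odd clique has size $\omega$, then the level needed for all singleton potentials lies between $\omega$ and $(2B)^{O(\omega)}\log n$. The upper bound follows from a more general condition, which also covers edge potentials given by a Gram matrix of low rank.

In §4, we describe the near-optimal configurations of these models. One consequence is that their MAP problem is solvable in polynomial time.

In §5, we show that level $\Omega(\log n)$ is needed for every fixed $\omega\ge3$, with bounded $B$. We also prove an $\Omega(\log\log n)$ bound for the Lasserre hierarchy. Neither the bound on magnitudes nor the exponential dependence on $\omega$ can be removed.

### 1.4 Related Work

For dense models, a constant level approximates the MAP score to within $\varepsilon n^2$ (de la Vega and Kenyon-Mathieu, 2007; Yoshida and Zhou, 2014). We use this as a tool. It does not give tightness, as odd-$K_n$ shows.

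Fixing the variables whose values are clear and recursing on the others is an idea from the approximation schemes of Giotis and Guruswami (2006) and Karpinski and Schudy (2009). Those algorithms can guess a sample of the optimum and discard wrong guesses. A certificate of tightness has to account for every wrong guess exactly, which is the main difficulty here.

Maximizing a positive semidefinite quadratic form of fixed rank over the cube is known to be tractable (Allemand et al., 2001). To our knowledge, its Sherali-Adams level had not been determined. For a fixed valued constraint language, the level needed is either constant or linear (Thapper and Živný, 2018), so logarithmic behavior does not arise in that setting.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Models and Relaxations

A model on a set $V$ of $n\ge2$ variables gives $x\in\{0,1\}^V$ the score
$$\sum_i\theta_ix_i+\sum_{i<j}W_{ij}x_ix_j,$$
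where $W$ is symmetric with zero diagonal. Its *energy* $f(x)\ge0$ is the maximum score minus the score of $x$. The LP over $\mathbb L_r$ maximizes the expected score over *consistent families*: distributions on all sets of at most $r$ variables which agree on overlaps.

An edge is *odd* if $W_{ij}<0$. Flipping a variable, $x_i\mapsto1-x_i$, changes the signs of its edges and does not affect tightness. An *odd clique* is a set of variables whose edges can all be made odd by flipping. Equivalently, each of its triangles is *frustrated*, meaning that it has an odd number of odd edges.

**Definition 1.** The *level* $\rho(W)$ is the least $r\ge2$ such that $\mathbb L_r$ is tight for $(\theta,W)$ for every $\theta\in\mathbb R^V$. The size of a largest odd clique is $\omega(W)$. We call $W$ *$B$-comparable* if, after scaling, $1/B\le|W_{ij}|\le1$ for all $i\ne j$.

A fully connected model with $\omega=2$ is balanced, so it has level $2$ (see Rowland et al., 2017, Lemma 8).

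### 2.2 Certificates of Tightness

Let $\mathcal C_r$ be the cone of sums of nonnegative functions, each depending on at most $r$ variables. It is generated by the conjunctions of at most $r$ literals. The following duality is standard (see Chan et al., 2016).

**Lemma 2.** *A function in the span of $\mathcal C_r$ lies in $\mathcal C_r$ iff it has nonnegative expectation under every consistent family. In particular, $\mathbb L_r$ is tight iff $f\in\mathcal C_r$.*

Indeed, consistent families are the normalized linear functionals that are nonnegative on $\mathcal C_r$, so this is Farkas' lemma. We use four elementary rules.

- **(C1)** The product of members of $\mathcal C_r$ and $\mathcal C_{r'}$ lies in $\mathcal C_{r+r'}$.
- **(C2)** An affine function that is nonnegative on the cube lies in $\mathcal C_1$.
- **(C3)** If a function lies in $\mathcal C_r$ after every assignment to a set $A$ of variables, then it lies in $\mathcal C_{r+|A|}$.
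- **(C4)** Replacing each variable by a function of that variable, possibly constant, preserves $\mathcal C_r$.

## 3 TIGHTNESS AT A LOGARITHMIC LEVEL

### 3.1 Forbidding an Odd Clique

**Theorem 3.** *There is an absolute constant $c$ such that every $B$-comparable $W$ satisfies*
$$\omega(W)\le\rho(W)\le(2B)^{c\,\omega(W)}\log_2 n.$$

The lower bound is elementary, see the Supplement §7. The upper bound follows from Lemma 6 and Theorem 7 below. An immediate consequence is a gap in the possible growth rates.

**Corollary 4.** *Consider a class of signed complete graphs that is closed under deleting vertices, with potentials $W_{ij}=\pm1$. Either it contains odd cliques of every size, and its worst-case level on $n$ variables is $n$, or its worst-case level is $O(\log n)$.*

### 3.2 Cohesive Models

The property we need is that every large set of variables, however it is flipped, has a part that is strongly attractive in total.

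**Definition 5.** Let $0<\alpha\le1/2$. A matrix $W$ with entries in $[-1,1]$ is *$\alpha$-cohesive* if, for every $s\in\{\pm1\}^V$ and every $S\subseteq V$ with $|S|\ge1/\alpha$, some $S'\subseteq S$ satisfies
$$\sum_{\{i,j\}\subseteq S'}W_{ij}s_is_j\ge\alpha|S|^2 .$$

This property passes to principal submatrices.

**Lemma 6.** *A matrix $W$ with entries in $[-1,1]$ is $\alpha$-cohesive in each of the following cases.*

1. *All $|W_{ij}|\ge1/B$ for $i\ne j$, and $1/\alpha=2(4B)^{2\omega(W)-1}$.*
2. *$V$ is a union of $k$ groups with $W_{ij}\ge1/B$ inside each group, and $1/\alpha=16Bk^2$.*
3. *$W_{ij}=\langle v_i,v_j\rangle$ for $i\neq j$, where $v_i\in\mathbb R^d$ and $1/B\le|v_i|\le1$, and $1/\alpha=16B^2d^2$.*

*Proof in the Supplement §7.*

**Theorem 7.** *If $W$ is $\alpha$-cohesive, then $\rho(W)\le\alpha^{-O(1)}\log_2 n$. Proof in the Supplement §8.*

The proof builds a certificate from a randomized procedure that reads a configuration in rounds. The connection between such procedures and Sherali-Adams certificates appears in Kaniewski et al. (2015). Each round reads a bounded number of variables, guesses a nearby low-energy configuration, and fixes half of the variables accordingly. A wrong guess can raise the energy. We pay for this with a small *repair* step, which leaves every optimal configuration unchanged.

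## 4 THE GEOMETRY OF NEAR-OPTIMAL CONFIGURATIONS

Throughout this section, $W$ is $\alpha$-cohesive. Use spins $s=2x-1$. Up to scaling and an additive constant, the score is $\sum_ih_is_i+\sum_{i<j}W_{ij}s_is_j$. Let $\phi$ be its energy divided by $2n^2$. Define the *field* and the *margin* of variable $i$ by
$$g_i(s)=\frac1n\Big(h_i+\sum_jW_{ij}s_j\Big),\qquad m_i(s)=s_ig_i(s).$$
Let $d(s,s')$ be the fraction of variables on which $s$ and $s'$ differ. Then
$$|g_i(s)-g_i(s')|\le2d(s,s').\tag{1}$$
Flipping a set $S$ of spins changes $\phi$ by
$$\frac1n\sum_{i\in S}m_i(s)-\frac2{n^2}\sum_{\{i,j\}\subseteq S}W_{ij}s_is_j.\tag{2}$$

### 4.1 Few Variables Have Small Margin

**Lemma 8.** *If $\mu>0$, $n\ge1/\mu$ and $\phi(s)\le\mu^2$, then at most $\mu n/\alpha$ variables have $m_i(s)\le\mu$.*

*Proof.* Suppose these variables form a set $S$ of size $\sigma n$ with $\sigma>\mu/\alpha$. Then $|S|\ge1/\alpha$, so we may flip the subset given by Definition 5. By (2), the new value of $\phi$ is at most $\mu^2+\mu\sigma-2\alpha\sigma^2<0$, which is impossible. □

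### 4.2 A Bounded Number of Centers

The next proof uses subspace enumeration, as in Kolla (2011).

**Lemma 9.** *Let $0<\gamma<1$, $\mu=\alpha\gamma/4$ and $n\ge1/\mu$. The set $\mathcal N=\{s:\phi(s)\le\mu^2\}$ has a subset $Z$ with $\log|Z|\le\mu^{-O(1)}$ such that every member of $\mathcal N$ is within distance $\gamma$ of $Z$.*

*Proof.* Use the norm $\|u\|^2=\frac1n\sum_iu_i^2$. Put $M=W/n$ and $\varepsilon=\mu\sqrt\gamma/3$. The squared eigenvalues of $M$ sum to at most $1$. Hence the eigenvectors with eigenvalue exceeding $\varepsilon$ in absolute value span a space of dimension at most $\varepsilon^{-2}$. Divide the unit ball of this space into at most $(3/\varepsilon)^{\varepsilon^{-2}}$ cells of diameter at most $2\varepsilon$.

Suppose $s,s'\in\mathcal N$ project into the same cell. Then
$$\|g(s)-g(s')\|^2=\|M(s-s')\|^2\le8\varepsilon^2\le\mu^2\gamma.$$
If $s_i\ne s_i'$ and both margins exceed $\mu$, then $|g_i(s)-g_i(s')|>2\mu$. At most $\gamma n/4$ variables are of this kind. By Lemma 8, at most $\gamma n/2$ have a margin of at most $\mu$ in $s$ or $s'$. Thus $d(s,s')\le\gamma$. Choose one member of $\mathcal N$ for each occupied cell. □

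**Proposition 10.** *For fixed $\alpha$, MAP inference for $\alpha$-cohesive models takes polynomial time. Proof in the Supplement §7.*

## 5 LOWER BOUNDS ON THE LEVEL

### 5.1 Block Models

Take $k$ blocks of $N$ variables $x_{c,1},\dots,x_{c,N}$, with $N$ even, and put
$$a_c=\sum_ix_{c,i},\qquad \operatorname{inv}_c=\sum_{i<j}(1-x_{c,i})x_{c,j}.$$
A configuration is *sorted* if every $\operatorname{inv}_c$ is zero. Each vector of counts $a$ has exactly one sorted configuration $x(a)$. Given $u_c\in\mathbb Z^e$ and $\lambda_c\ge0$, consider the energy
$$f(x)=\frac12\Big|\sum_c\big(a_c-\tfrac N2\big)u_c\Big|^2+\sum_c\lambda_c\operatorname{inv}_c.\tag{3}$$
Its edge potentials are $-\langle u_c,u_{c'}\rangle$ between blocks and $\lambda_c-|u_c|^2$ inside block $c$.

We bound the total coefficient weight of a certificate from both sides. Lower bounds on this weight are also studied in proof complexity (de Rezende et al., 2024).

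**Lemma 11.** *Fix the $u_c$ and $\lambda_c$, with $k>e$ and any $e$ of the $u_c$ linearly independent. If $\mathbb L_r$ is tight for (3), then $r\ge(k-e-2)\log_2N-O(1)$.*

*Proof.* Write $f=\sum_Jc_JJ$, where $c_J>0$ and each $J$ is a nonzero conjunction of at most $r$ literals. Averaging over the cube gives
$$\sum_Jc_J\le2^r\,\mathbb Ef=O(2^rN^2).\tag{4}$$

Fix a nonzero $w\in\mathbb Z^e$ that lies in the lattice generated by each set of $e$ of the $u_c$. Let the integer $C$ bound all coefficients in these representations of $w$. Call $a\in\{0,\dots,N\}^k$ a *target* if $\sum_c(a_c-N/2)u_c=w$. There are $\Omega(N^{k-e})$ targets, and each has $f(x(a))\ge1/2$.

For each $J$, the set $\{a:J(x(a))=1\}$ is a box containing no point of zero energy. Suppose it contains two distinct targets that are congruent modulo $2C$. Their difference is a linear dependence among the $u_c$, so it has more than $e$ nonzero coordinates. Their midpoint is a target, and it can be moved by up to $C$ in each of these coordinates without leaving the box. Subtracting a representation of $w$ on $e$ of them gives a point of zero energy in the box, a contradiction.

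Each box therefore contains at most $(2C)^k$ targets. Summing $f$ over the targets gives $\sum_Jc_J=\Omega(N^{k-e})$. Now compare with (4). □

**Theorem 12.** *For each fixed $k\ge4$, there are arbitrarily large models with $W_{ij}=\pm1$, $\omega=k$ and $\rho\ge(k-3)\log_2n-O(1)$. There are also arbitrarily large $9$-comparable models with $\omega=3$ and $\rho\ge\log_2n-O(1)$.*

*Proof.* Apply Lemma 11 with $\lambda_c=|u_c|^2+1$, so edges inside blocks have potential $1$. A triangle with two variables in one block is not frustrated. Hence an odd clique of size at least three uses distinct blocks.

For the first claim, take $e=1$ and all $u_c=1$. For the second, take
$$u_1,\dots,u_5=(1,0),\ (3,2),\ (1,3),\ (-1,3),\ (-3,2).$$
Inner products of distinct vectors have magnitudes between $1$ and $9$. The attractive pairs of blocks are $14$, $15$ and $25$. Triangle $123$ is frustrated, while $124$, $134$, $135$ and $235$ are not. Any four blocks include one of the latter triangles, so $\omega=3$. □

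Taking instead $k=4$, $u_c=1$ and $\lambda_c=4$ gives, after scaling, the inner products of the vertices of a regular tetrahedron. So the worst-case level in Lemma 6(3) is also $\Theta(\log n)$, for every fixed $d\ge3$ and $B$.

### 5.2 Semidefinite Constraints

Level $r$ of the Lasserre hierarchy is tight iff the energy is, on the cube, a sum of squares of polynomials of degree at most $r$.

**Theorem 13.** *There are arbitrarily large models with $W_{ij}=\pm1$ and $\omega=4$ for which the Lasserre hierarchy needs level $\Omega(\log\log n)$. Proof in the Supplement §9.*

The example adds the terms $\operatorname{inv}_c$ to the knapsack polynomial of Grigoriev (2001). These terms destroy the permutation symmetry on which his argument relies, and our proof is different.

### 5.3 Discussion: The Dependence on $B$ and $\omega$

**Proposition 14.** *(i) With unrestricted magnitudes, a fully connected model with $\omega=3$ can have $\rho\ge n/3$. (ii) There are models with $W_{ij}=\pm1$, $\omega\le3\log_2n$ and $\rho=\Omega(n^{1/4})$. Proof in the Supplement §7.*

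By (i), Theorem 3 cannot follow from a condition on signs alone. By (ii), the factor multiplying $\log n$ must be exponential in $\omega$.

## 6 CONCLUSION

For fully connected models with comparable edge potentials, forbidding an odd-$K_3$ makes the pairwise relaxation tight. Forbidding any larger fixed odd clique gives worst-case level $\Theta(\log n)$, for each fixed $B\ge9$. With no odd clique forbidden, the worst-case level is $n$.

Our constants are large, and we have not tried to optimize them. We have not determined the level for $\omega=3$ with equal magnitudes, or for Gram matrices of rank two. A gap also remains between $\log\log n$ and $\log n$ for the Lasserre hierarchy.

# APPENDIX: SUPPLEMENTARY MATERIAL

The remaining proofs are arranged as follows.

- §7 Short Proofs from §3 to §5
- §8 Proof of Theorem 7 for Cohesive Models
- §9 Proof of Theorem 13 for the Lasserre Hierarchy

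## 7 Short Proofs from §3 to §5

*Proof that $\rho\ge\omega$.* Flip variables so that a largest odd clique is entirely repulsive. Force all other variables to $0$ with very negative singleton potentials. On the clique, set every $\theta_i$ to the smallest edge magnitude $\varepsilon$. With the other variables at $0$, the energy is
$$\varepsilon\Big(1-\sum_ix_i\Big)+\sum_{i<j}|W_{ij}|x_ix_j .$$
It is positive at $0$ and vanishes at every unit vector. A certificate must contain a conjunction that holds at $0$ and at no unit vector, and such a conjunction uses all $\omega$ variables. □

*Proof of Lemma 6.* (1) The graph of pairs with $W_{ij}s_is_j<0$ has no clique larger than $\omega$. We use the classical neighborhood argument. Start with $S'=S$. While some vertex of $S'$ has more than $|S'|/(4B)$ neighbors in $S'$, replace $S'$ by those neighbors. Each replacement lowers the clique number, so the final set has $|S'|\ge|S|/(4B)^{\omega-1}\ge4$.

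Each of its vertices lies in at least $|S'|/2$ positive pairs and at most $|S'|/(4B)$ negative pairs. The required sum is therefore at least $|S'|^2/(8B)\ge\alpha|S|^2$.

(2) Take at least $|S|/(2k)\ge2$ variables with a common group and a common spin. Their sum is at least $|S'|^2/(4B)$.

(3) We have $\sum_{i\in S}\|s_iv_i\|_1\ge|S|/B$. Choosing one coordinate and one sign gives a set $S'$ with $|\sum_{S'}s_iv_i|\ge|S|/(2dB)$. The sum over its pairs is at least $\frac12\big(|S|^2/(2dB)^2-|S|\big)\ge\alpha|S|^2$. □

*Proof of Proposition 10.* Use the cells from Lemma 9 with $\gamma=\alpha/16$, and solve directly if $n<1/\mu$. For each cell, pick a point $y$ in it and let $z$ be the sign vector of $h/n+My$. Fix every variable with $|g_i(z)|>\alpha/4$ to the sign of $g_i(z)$. Recurse if this fixes at least half of the variables, and return the best configuration found. The recursion has bounded branching and depth at most $\log_2n$.

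Let $s^*$ be optimal, and consider the cell containing its projection. Then $\|g(s^*)-h/n-My\|^2\le5\varepsilon^2<\mu^2\gamma$, with room to spare for finite precision. As in Lemma 9, $d(z,s^*)\le\gamma+\mu/\alpha\le\alpha/8$. All margins at $s^*$ are nonnegative, so by (1) the fixed values agree with $s^*$. Every unfixed variable has $m_i(s^*)\le\alpha/2$, and by Lemma 8 there are at most $n/2$ of them. □

*Proof of Proposition 14.* (i) Take three attractive blocks of size $N$, with repulsive edges between blocks, and flip the first block. For each $j$, delete the edge between $x_{2,j}$ and $x_{3,j}$, and contract the two even edges joining them to $x_{1,j}$. The edges between $x_{2,j}$ and $x_{3,j'}$ give an odd-$K_N$ minor. Tightness for all magnitudes is closed under signed minors (Weller, 2016), so some choice of magnitudes has $\rho\ge N$.

(ii) Choose the signs uniformly at random. A given set of size $t$ is an odd clique with probability $2^{t-1-\binom t2}$, so with high probability $\omega\le3\log_2n$. Hoeffding's inequality and a union bound also give $\max_s\sum_{i<j}W_{ij}s_is_j=O(n^{3/2})$ with high probability. On the other hand,
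$$\tau_A(s)=2^{-|A|}\Big(1+r^{-2}\sum_{\{i,j\}\subseteq A}W_{ij}s_is_j\Big),\qquad|A|\le r,$$
is a consistent family with score $\binom n2/r^2$. □

## 8 Proof of Theorem 7 for Cohesive Models

We use the notation of §4. Write $u\succeq v$ if $u-v\in\mathcal C_r$ for some $r\le\alpha^{-O(1)}$. From §8.2 on, expectations are over auxiliary random choices, so they are functions of the configuration $s$.

### 8.1 Dense Functions

Call $H$ *$(D,M)$-dense* if $H(s)=\mathbb E_JH_J(s_J)$, where $J$ is uniform in $V^D$ and $|H_J|\le M$. If two functions have parameters $(D,M)$ and $(D',M')$, their sum has parameters $(\max(D,D'),M+M')$ and their product has parameters $(D+D',MM')$. Substituting constants for variables preserves the parameters.

The next lemma is the known approximation guarantee for dense problems (Yoshida and Zhou, 2014). We recall its proof by correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012).

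**Lemma 15.** *If $H$ is $(D,M)$-dense and $H\ge\varepsilon>0$ on the cube, then $H\in\mathcal C_{DN}$, where $N=\lceil8DM^2/\varepsilon^2\rceil$.*

*Proof.* We may assume $n>DN$. Take a consistent family of order $DN$. For $t<DN$, let $e_t$ be the expected entropy of a uniformly chosen variable, conditioned on $t$ independently and uniformly chosen variables. This sequence is nonincreasing and lies in $[0,1]$. Hence $e_t-e_{t+D-1}\le1/N$ for some $t\le D(N-1)$.

Condition on $t$ random variables. The expected relative entropy between the law of $s_J$ and the product of its marginals is $\sum_{j<D}(e_t-e_{t+j})\le D/N$. By Pinsker's inequality, their expected $\ell_1$ distance is at most $\sqrt{2D/N}$.

Now draw all variables independently from their conditional marginals. This true distribution gives $s_J$ the product law unless $J$ repeats an index, which has probability at most $D/(2N)$. The expectation of $H$ under the consistent family is thus at least $\varepsilon-M\sqrt{2D/N}-MD/N\ge0$. Apply Lemma 2. □

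### 8.2 Decoding and Alarms

Put $\gamma=\alpha^3/68$, and take $\mu$, $\mathcal N$ and $Z$ from Lemma 9. Using the bound on $|Z|$ from that lemma, choose an integer $\ell\le\alpha^{-O(1)}$, depending only on $\alpha$, with $|Z|^2(1-\gamma)^\ell\le1/2$. Set
$$b=\big\lceil32\max\{(\ell+1)/\gamma,\ \mu^{-2}\}\big\rceil,\qquad k=b^2 .$$
Until §8.6, assume that $n\ge b$ and that all $|h_i|\le n$. In particular $|g_i|\le2$.

For $z\in Z$, define three nested sets:
$$A(z)=\{i:m_i(z)>3\gamma\},\quad T(z)=\{i:m_i(z)>\alpha^2/4\},\quad F(z)=\{i:m_i(z)>\alpha/2\}.$$
They are used for decoding, testing and fixing respectively. By Lemma 8, they omit at most the fractions $3\gamma/\alpha$, $\alpha/4$ and $1/2$ of the variables.

Call $R\in V^\ell$ *good* if, for all $z,z'\in Z$ with $d(z,z')>7\gamma/\alpha$, it has an entry $i\in A(z)\cap A(z')$ with $z_i\ne z_i'$. Each such pair has at least $\gamma n$ suitable indices. So a uniform $R$ is good with probability $p\ge1/2$.

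Say that $z$ *fits* $s_R$ if $z$ and $s$ agree on all entries of $R$ that lie in $A(z)$. The *decoded center* $z=z(R,s_R)$ is the first member of $Z$ that fits, or the first member of $Z$ if none does.

For $I=(i_0,R)=(i_0,\dots,i_\ell)$, define the *alarm*
$$\chi_I(s)=\mathbf 1\big[R\text{ is good},\ i_0\in T(z),\ s_{i_0}\ne z_{i_0}\big].$$
It depends on $s$ only through $s_I$.

**Lemma 16.** *If $s\in\mathcal N$ and $\chi_I(s)=1$, then some entry $i$ of $I$ has $m_i(s)\le-\gamma$.*

*Proof.* Choose $z^*\in Z$ with $d(s,z^*)\le\gamma$. If $z^*$ does not fit $s_R$, then $s_i=-z_i^*$ for some entry $i\in A(z^*)$. By (1), $m_i(s)\le-3\gamma+2\gamma$.

Otherwise both $z^*$ and the decoded center $z$ fit. As $R$ is good, $d(z,z^*)\le7\gamma/\alpha$, and so $d(s,z)\le8\gamma/\alpha$. Since $\alpha^2/4=17\gamma/\alpha$, (1) gives $m_{i_0}(s)\le-17\gamma/\alpha+16\gamma/\alpha\le-\gamma$. □

Define the affine function
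$$\delta_z(s)=\frac1n\sum_{i\in T(z)}\mathbf 1[s_i\ne z_i].$$
Let $\mathbb E_R$ average over good tuples and $\mathbb E_I$ over all of $V^{\ell+1}$. Inside these averages, $z$ is the decoded center. For any functions $u_z(s)$, averaging over $i_0$ gives
$$\mathbb E_R[\delta_zu_z]=p^{-1}\mathbb E_I[\chi_Iu_z].\tag{5}$$

### 8.3 Fixing Half of the Variables

Let $s^z$ be $s$ overwritten by $z$ on $F(z)$. The loss from this operation is only quadratic in the disagreement.

**Lemma 17.** *For each $z\in Z$, we have $\phi(s)-\phi(s^z)+2\delta_z(s)^2\in\mathcal C_2$.*

*Proof.* Overwrite the variables one at a time, and let $t^i$ be the configuration just before the turn of $i$. Then
$$\phi(s)-\phi(s^z)=\frac1n\sum_{i\in F(z)}\mathbf 1[s_i\ne z_i]\,z_ig_i(t^i).$$
We have $d(t^i,z)\le d(s,z)\le\delta_z(s)+\alpha/4$. By (1), the affine function $z_ig_i(t^i)+2\delta_z(s)$ is nonnegative. The claim follows from (C1), (C2) and $F(z)\subseteq T(z)$. □

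### 8.4 The Repair Step

Fix a partition of $V$ into $b$ parts of size at most $2n/b$. Choose, independently and uniformly, a part $U$, a tuple $I'\in V^{\ell+1}$, a position $j\in\{0,\dots,\ell\}$ and a sample $Q\in V^k$. Estimate each field by
$$\hat g_i=\frac{h_i}n+\frac1k\sum_{v\in Q}W_{iv}s_v .$$
Let $I'[j\to i]$ be $I'$ with its entry in position $j$ replaced by $i$. Put
$$y_i=\mathbf 1[i\in U]\;\chi_{I'[j\to i]}(s)\;\mathbf 1[s_i\hat g_i<0].$$
The *repaired* configuration $s'$ is obtained by flipping every spin with $y_i=1$.

Fix the random choices and the values of $s$ on $I'$ and $Q$. Then $y_i$ and $s_i'$ depend only on $s_i$. Hence $\Delta=\frac1n\sum_iy_i$ is affine, and $0\le\Delta\le2/b$.

Perform the flips one at a time, with intermediate configurations $t^i$. The decrease in $\phi$ at the turn of $i$ is $-y_is_ig_i(t^i)/n$. Once $s_i$ is also fixed, $4/b-s_i\big(g_i(t^i)-g_i(s)\big)$ is affine, and it is nonnegative by (1). So (C2) and (C3) give
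$$\phi(s)-\phi(s')\succeq\frac1n\sum_iy_i\big(-m_i(s)-4/b\big).\tag{6}$$

Let $\pi_i(s)=\mathbb P_Q(s_i\hat g_i<0)$. For uniform $i$, the tuple $I'[j\to i]$ is uniform and independent of $j$. Thus, for functions $u_i(s)$ that do not depend on the random choices,
$$\mathbb E\Big[\frac1n\sum_iy_iu_i\Big]=\frac1{b(\ell+1)}\,\mathbb E_I\Big[\chi_I\sum_{j=0}^\ell\pi_{i_j}u_{i_j}\Big].\tag{7}$$

The estimate $\hat g_i$ is unbiased with variance at most $1/k$, so $\mathbb E|\hat g_i-g_i|\le1/b$. It can fail to have the sign of $g_i$ only if $|\hat g_i-g_i|\ge|g_i|$. Therefore, at every $s$,
$$-m_i\pi_i\ge\max(-m_i,0)-1/b.\tag{8}$$

### 8.5 One Round

Independently of the repair, choose a uniform good $R$ and $k$ independent uniform indices. The *test passes* if none of these indices $i$ has $\chi_{(i,R)}(s)=1$. The test and the decoding both read the original configuration $s$. Given $R$, the test passes with probability $(1-\delta_z)^k$. Let $s''=(s')^z$.

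**Proposition 18.** $\ \phi(s)\succeq\mathbb E\big[\mathbf 1_{\rm pass}\,\phi(s'')\big].$

*Proof.* Write $\tilde\phi(s)=\mathbb E\phi(s')$ and $\delta=\delta_z(s)$. The difference between the two sides is
$$(\phi-\tilde\phi)+\tilde\phi\;\mathbb E_R\big[1-(1-\delta)^k\big]+\mathbb E\big[(1-\delta)^k\big(\phi(s')-\phi(s'')\big)\big].\tag{9}$$

*Step 1: the last term.* Fix the random choices and the values on $R$, $I'$ and $Q$. The functions $\delta+\Delta\pm\delta_z(s')$ and $2/b-\Delta$ are then affine and nonnegative. Lemma 17 and rules (C1) to (C4) give
$$\phi(s')-\phi(s'')\succeq-2\delta_z(s')^2\succeq-2(\delta+\Delta)^2\succeq-2\delta^2-\Delta(4\delta+4/b).$$
Both $(1-\delta)^k$ and $1-(1-\delta)^k=\delta\sum_{j<k}(1-\delta)^j$ lie in $\mathcal C_k$ once $z$ is fixed. The repair is independent of $R$, so the last term of (9) is
$$\succeq-2\,\mathbb E_R\big[\delta^2(1-\delta)^k\big]-(\psi+4/b)\,\mathbb E\Delta,\qquad\text{where }\psi=4\,\mathbb E_R\big[\delta(1-\delta)^k\big].$$

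*Step 2: factoring out the alarm.* Combine this with (6), and apply the identities (5) and (7). We find that (9) is $\succeq\mathbb E_I[\chi_IH_I]$, where
$$H_I=\frac1{b(\ell+1)}\sum_{j=0}^\ell\pi_{i_j}\Big(-m_{i_j}-\frac8b-\psi\Big)+\frac1p\Big(\tilde\phi\sum_{j<k}(1-\delta)^j-2\delta(1-\delta)^k\Big).$$

*Step 3: strict positivity.* We have $\delta(1-\delta)^k\le1/k=b^{-2}$, and hence $\psi\le1/b$. Using (8) and $1/2\le p\le1$, at every $s$ we obtain
$$H_I\ge\frac{\max(0,-m_{i_0},\dots,-m_{i_\ell})}{b(\ell+1)}+\tilde\phi-\frac{14}{b^2}.$$
Suppose $\chi_I(s)=1$. If $s\in\mathcal N$, Lemma 16 shows that the first term is at least $\gamma/(b(\ell+1))\ge32/b^2$. If $s\notin\mathcal N$, then $\tilde\phi\ge\mu^2-4/b\ge28/b$, because the repair makes at most $2n/b$ flips and each changes $\phi$ by at most $2/n$. In both cases $H_I(s)\ge b^{-2}$.

*Step 4: the certificate.* Fix $I$ and values $s_I$ with $\chi_I=1$. This also fixes the center $z$ used in $\delta$. The ingredients of $H_I$ are now dense, with the following parameters.

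| Function | $\delta,\ 1-\delta$ | $m_{i_j}$ | $\pi_{i_j}$ | $\psi$ | $\tilde\phi$ |
|---|---|---|---|---|---|
| $(D,M)$ | $(1,1)$ | $(1,2)$ | $(k,1)$ | $(\ell+k+1,8)$ | $(\ell+k+3,2)$ |

For $\psi$, note that a uniform good tuple has density at most $2$ relative to a uniform tuple. For $\tilde\phi$, note that $\phi$ is $(2,2)$-dense and that each $s_i'$ depends only on $s_i$, $s_{I'}$ and $s_Q$.

So the restricted function $H_I$ is dense with $D,M=O(b^2)$, and it is at least $b^{-2}$ everywhere. Lemma 15 and (C3) give $\chi_IH_I\succeq0$. Averaging over $I$ completes the proof. □

### 8.6 The Induction

Let $r_0\ge b$ bound the degree in Proposition 18. Let $r_1=2\ell+2k+1$, which bounds the number of variables read by the repair and the test. Both are at most $\alpha^{-O(1)}$. We show by induction on $n$ that $\phi\in\mathcal C_r$ for $r=r_0+r_1\lfloor\log_2n\rfloor$, whatever the singleton potentials.

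The claim is trivial for $n\le r_0$. For the inductive step, observe that fixing some variables turns $\phi$ into a nonnegative constant plus a positive multiple of the energy of a smaller $\alpha$-cohesive model.

Suppose first that some $|h_i|>n$. Then $g_i$ always has the sign $\sigma$ of $h_i$. Setting $s_i=\sigma$ lowers $\phi$ by $\mathbf 1[s_i\ne\sigma]\,\sigma g_i/n$, which lies in $\mathcal C_2$. The inductive hypothesis applies to what remains.

Otherwise, apply Proposition 18. Fix the random choices and the values read. Then $\mathbf 1_{\rm pass}$ and $z$ are constant. The function $\phi(s'')$ arises from $\phi$ by fixing the at least $n/2$ variables of $F(z)$ and replacing each other variable by a function of itself. By induction and (C4), it lies in $\mathcal C_{r-r_1}$. By (C3), $\mathbb E[\mathbf 1_{\rm pass}\phi(s'')]\in\mathcal C_r$, and hence $\phi\in\mathcal C_r$. Theorem 7 follows from Lemma 2. □

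## 9 Proof of Theorem 13 for the Lasserre Hierarchy

Take four blocks as in §5.1, with $N$ a large power of two. Let $\sigma(a)=a_1+a_2+a_3+a_4-2N$ and
$$f=\tfrac12\sigma(\sigma-1)+2\sum_c\operatorname{inv}_c .$$
This has minimum zero. Its edge potentials are $1$ inside blocks and $-1$ between blocks, so $\omega=4$. Suppose $f=\|p\|^2$ on the cube, where $p$ is a vector of multilinear polynomials of degree at most $r$.

### 9.1 Many Large Third Derivatives

Put $P(a)=p(x(a))$. For a set $T$ of three blocks, let $\partial_TP$ be the mixed forward difference in those three coordinates. A *site* is a pair $(a,T)$ with $a\in\{0,\dots,N-1\}^4$ and $\sigma(a)\in\{-1,0\}$. It is *heavy* if $\|\partial_TP(a)\|\ge1/4$.

The vector $P$ vanishes when $\sigma\in\{0,1\}$. For $a\in\{0,\dots,N-2\}^4$ with $\sigma(a)=-1$, expanding the differences therefore gives
$$P(a+\mathbf 1)=3P(a)+\partial_{124}P(a)+\partial_{134}P(a)+\partial_{234}P(a)+\partial_{123}P(a+e_4).$$
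Here $\|P(a)\|=1$ and $\|P(a+\mathbf 1)\|=\sqrt3$. So one of these four sites is heavy, and there are $\Omega(N^3)$ heavy sites in all.

For a site $(a,T)$, let $q$ be the derivative of $p$ in the three variables $x_{c,a_c+1}$, $c\in T$. Then $q(x(a))=\partial_TP(a)$.

### 9.2 A Derivative That Is Small at Every Scale

For a power of two $L\le N$, let $b_c=L\lfloor a_c/L\rfloor$. Define the *window*
$$X_L=\{x_{c,i}:b_c<i\le b_c+L,\ 1\le c\le4\}.$$
For a fixed site, these windows are nested and $|X_L|=4L$. Let $\|q\|_L^2$ be the mean of $\|q\|^2$ when the variables in $X_L$ are uniform and the others agree with $x(a)$.

This distribution depends only on $(b_c)$, which takes $O(N^3/L^3)$ values over all sites. On its support, $f=O(L^2)$. By Parseval's identity, the squared norms of all third derivatives of $p$ in window variables sum to at most $64\binom r3\mathbb Ef$. Each derivative belongs to at most two sites. Hence
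$$\sum_{\rm sites}\|q\|_L^2=O(r^3N^3/L).$$

Multiply by $\sqrt L$, sum over $L$, and average over the heavy sites. After multiplying the resulting $q$ by $4$, we have a point $x^*=x(a)$ and a number $128\le A=O(r^3)$ such that
$$\|q(x^*)\|\ge1,\qquad\|q\|_L^2\le A/\sqrt L\quad\text{for all powers of two }L\in[A^3,N].\tag{10}$$

### 9.3 Each Scale Uses Up Degree

**Lemma 19.** *If a vector of polynomials of degree at most $r$ satisfies (10) with $A\ge128$, then $N<A^{3\cdot5^r}$.*

*Proof.* We use induction on $r$, and may assume $N\ge A^3$. Let $L\le N$ be the power of two in $[A^3,2A^3)$. Expand
$$q=\sum_{Y\subseteq X_L}\xi_Y\,q_Y,$$
where $\xi_Y$ is the parity character of $Y$, normalized to equal $1$ at $x^*$, and $q_Y$ depends only on variables outside $X_L$. Put $q_j=\sum_{|Y|=j}q_Y$, so that $q(x^*)=\sum_jq_j(x^*)$.

The vector $q_0(x^*)$ is the mean of $q$ over the window, so its norm is at most $A^{-1/4}<1/2$. Hence $\|q_j(x^*)\|\ge2^{-j-1}$ for some $1\le j\le r$. For $r=0$ this is a contradiction, which proves the base case.

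The polynomial $q'=2^{j+1}q_j$ has degree at most $r-j$ and satisfies $\|q'(x^*)\|\ge1$. For every power of two $L'\in[L,N]$, the Cauchy-Schwarz inequality and Parseval's identity give
$$\|q'\|_{L'}^2\le4^{j+1}(4L)^j\|q\|_{L'}^2\le A^{4j+1}/\sqrt{L'} .$$
Thus $q'$ satisfies (10) with $A^{5^j}$ in place of $A$, and the inductive hypothesis gives the claim. □

With $A=O(r^3)$, Lemma 19 gives $\log N=O(5^r\log(2r))$. Since $n=4N$, we conclude that $r=\Omega(\log\log n)$. □
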